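# Sharp Obstacle-Independent Speed Limits for Feasibility of Double-Integrator Control Barrier Function QPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive cruise control, the quadratic programs (QPs) of a High Order Control Barrier Function (HOCBF) controller can be kept feasible by a speed limit that does not involve the distance to the vehicle ahead. We ask whether one constraint on velocity and control can guarantee feasibility for all arrangements of obstacles at once, and how much speed it can allow. We consider a double integrator in any dimension, static obstacles, common linear HOCBF gains $p_1,p_2$, and a compact convex control set $U$ with $0$ in its interior. The cruise control limit $v\in-(1/p_1+1/p_2)U$, enforced with a gain between $p_1$ and $p_2$, works for any number of half-space constraints, also under sufficiently fast sampling. If $U$ is a ball centered at $0$, it works in continuous time for any number of spheres with squared-distance barriers. In both cases, the largest velocity set that any such constraint can allow in continuous time is $-\Lambda U$ for an explicit $\Lambda$. For equal gains $p$, we have $\Lambda=e/p$, against $2/p$ in cruise control. If the constraint must also be compatible with the existing ones, the cruise control limit cannot be exceeded. For symmetric $U$ in dimension at least three, it is then attainable for all gains if and only if $U$ is an ellipsoid.

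## I. INTRODUCTION

Autonomous vehicles and robots have to respect many safety requirements with limited actuation. Control Barrier Functions (CBFs) [1] turn each requirement into an inequality that is linear in the control. Exponential CBFs [2] and HOCBFs [3] do so for position constraints, and the control is then computed from a sequence of QPs. Safety is guaranteed only while these QPs have solutions.

Xiao, Belta and Cassandras [4] proposed to secure this with an added *feasibility constraint*, designed to be compatible with the existing constraints. For adaptive cruise control (ACC) with maximal deceleration $a$, their construction limits the closing speed to $a(1/p_1+1/p_2)$. The position of the vehicle ahead cancels out. They treat one safety constraint, and remark that the conditions obtained for several would have to be checked against each other.

Later work on several constraints mostly adapts the design to a given set of obstacles. Box constraints for Euler-Lagrange systems are handled in [5]. Polyhedral constraints are handled in [6], with a gain that is small relative to a constant depending on the polyhedra. The algorithm in [7] adds CBFs until conflicts disappear. For linear systems whose constraints form parallel families with independent directions, [8] computes the feasibility domain and selects gains. Backup CBFs [9] check the constraints along a predicted trajectory, and [10] combines position and velocity barriers for navigation. An obstacle-independent guarantee follows from an elementary argument that we regard as folklore: the control $-p_1v$ satisfies the HOCBF constraints of all convex barriers, so speeds up to $a/p_1$ cause no conflict. We are not aware of earlier work that determines the best obstacle-independent limit.

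In this paper, we determine it for a double integrator with common linear gains. The table shows the result for $|u|\le a$ and $p_1=p_2=p$, in continuous time. Each entry is sharp, and none depends on the dimension or on the number of obstacles.

| Safety constraints | Added constraint | Highest speed |
|---|---|---|
| All smooth convex barriers | Obstacle-independent | $a/p$ |
| Half-spaces and spheres | Obstacle-independent and compatible | $2a/p$ |
| Half-spaces and spheres | Obstacle-independent | $ea/p$ |

The second line is the ACC limit of [4]. We show that it depends on the shape of the control set, and find what replaces it for a symmetric box. Our constructions borrow the idea of freezing a reference, and the maximal output admissible set, from reference governors [11], [12]; see [13] for a recent combination of governors and CBFs. Here the reference only serves the analysis of the HOCBF-based QP.

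Sec. II collects preliminaries and Sec. III states the problem. The results are proved in Sec. IV and applied in Sec. V. Sec. VI concludes.

## II. PRELIMINARIES

**Definition 1** (*Contingent cone* [14]). For $x\in S\subset\mathbb R^N$, $T_S(x)$ is the set of vectors $\zeta$ with $\liminf_{t\downarrow0}\operatorname{dist}(x+t\zeta,S)/t=0$.

**Theorem 1** (*Viability theorem* [14]). Let $S$ be locally compact, and let $\Gamma$ be upper semicontinuous on $S$ with nonempty compact convex values. Suppose $\Gamma(x)\cap T_S(x)\neq\emptyset$ for all $x\in S$. Then from every point of $S$ some solution of $\dot x\in\Gamma(x)$ stays in $S$ for a positive time. If $S$ is closed and $\Gamma$ has linear growth, some solution stays in $S$ for all time.

We consider the system
$$\dot q=v,\qquad \dot v=u\in U,\qquad x=(q,v)\in\mathbb R^d\times\mathbb R^d,\tag{1}$$
where $U$ is compact and convex, with $0$ in its interior. Let $h(n)=\max_{u\in U}n\cdot u$. A *normal* at $u\in\partial U$ is a unit vector $n$ with $n\cdot u=h(n)$.

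**Definition 2** (*HOCBF constraint with linear gains* [2], [3]). Given $p_1,p_2>0$, put
$$\tau_i=1/p_i,\qquad \sigma=\tau_1+\tau_2,\qquad \rho=\tau_1\tau_2 .$$
For a safety constraint $b(q)\ge0$, define
$$\psi_0=b,\qquad \psi_1=\psi_0+\tau_1\dot\psi_0,\qquad \psi_2=\psi_1+\tau_2\dot\psi_1=b+\sigma\dot b+\rho\ddot b.\tag{2}$$
The HOCBF constraint is $\psi_2(x,u)\geq0$.

These are positive multiples of the functions in [3]. By (2), the inequalities $\psi_0,\psi_1\ge0$ persist as long as $\psi_2\ge0$. Note that $\rho\le\sigma^2/4$.

If $U=-U$, then $U$ is the unit ball of a norm. For $u,\bar u\in\partial U$, write $u\perp\bar u$ if $n\cdot\bar u=0$ for some normal $n$ at $u$. This is Birkhoff orthogonality.

**Theorem 2** (*Birkhoff, Day, James*; see [15]). If $U=-U$, $d\ge3$ and the relation $\perp$ is symmetric, then $U$ is an ellipsoid.

## III. PROBLEM FORMULATION AND APPROACH

**Constraint 1** (Safety constraints). An *environment* is a finite family of constraints $b(q)\ge0$. Each is a *wall*, $b=n\cdot q+c$, or a *sphere*, $b=|q-o|^2-R^2$. Spheres may overlap, so they can represent an inflated point cloud. In both cases $\nabla^2b=\kappa I$, with $\kappa=0$ or $2$. Let
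$$C=\{x:\psi_0,\psi_1\ge0\text{ for every }b\},\qquad K(x)=\{u\in\mathbb R^d:\psi_2\ge0\text{ for every }b\}.$$

**Constraint 2** (Control bounds and added constraint). We require $(v,u)\in Z$, where $Z\subset\mathbb R^d\times U$ is nonempty and closed, and its sections $Z(v)=\{u:(v,u)\in Z\}$ are convex. The set $Z$ is chosen before the environment. Its *velocity set* is the closed set $V(Z)=\{v:Z(v)\ne\emptyset\}$.

**Objective.** At each state, the controller minimizes a cost over
$$G(x)=K(x)\cap Z(v).$$
We call this the QP, even if $Z(v)$ is not a polytope. The cost, which may include a relaxed Lyapunov constraint, plays no role below. Within $C$, the QP is feasible on the closed set
$$F=\{x\in C:G(x)\neq\emptyset\}.$$

**Definition 3.** For a given class of environments, $Z$ is *universal* if in every environment
$$(v,u)\in T_F(x)\qquad\text{for all }x\in F,\ u\in G(x).\tag{3}$$
It is *compatible* if in every environment $G(x)\ne\emptyset$ whenever $x\in C$, $v\in V(Z)$ and $K(x)\cap U\neq\emptyset$.

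Condition (3) is the continuous-time form of the requirement in [4] that a feasible QP be followed by a feasible QP. Compatibility formalizes the other requirement in [4]: at the velocities it allows, the added constraint never destroys feasibility.

**Lemma 1.** Let $Z$ be universal, and let $\pi$ be any feedback with $\pi(x)\in G(x)$ on $F$. From every state in $F$, the closed loop has a Krasovskii solution that stays in $F$ for all $t\ge0$, with $u(t)\in G(x(t))$ almost everywhere.

**Proof:** The regularization $\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,\pi(\{x'\in F:|x'-x|<\varepsilon\})$ is upper semicontinuous, with nonempty compact convex values. It lies in $G(x)$, because $G$ is bounded, has a closed graph and has convex values. Apply (3) and Thm. 1. ∎

If $\pi$ is locally Lipschitz, this is the usual solution.

**Problem 1.** Find the largest velocity set of a universal constraint, and the largest velocity set of a compatible universal constraint.

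**Approach.** For the braking control $u_0=-v/\tau_1$, (2) gives
$$\psi_2(x,u_0)=\psi_1(x)+\rho\kappa|v|^2,\tag{4}$$
so $u_0\in K(x)$ on $C$. This is the folklore argument, and it covers $v\in-\tau_1U$.

To go further, note that for a wall
$$\psi_0=b(q),\qquad\psi_1=b(q+\tau_1v),\qquad\psi_2=b(r),\qquad r=q+\sigma v+\rho u.\tag{5}$$
The point $r$ is the same for all walls. It stays constant along the *frozen flow*
$$\dot q=v,\qquad\dot v=u,\qquad\dot u=\frac\sigma\rho\Big(-\frac v\sigma-u\Big).\tag{6}$$
This flow has two properties.

(P1) Among walls, it preserves the conditions $x\in C$, $u\in K(x)$.

(P2) It preserves $u\in U$ as long as $v\in-\sigma U$, because $u(t)$ is a weighted average of $u(0)$ and past values of $-v/\sigma$.

## IV. UNIVERSAL FEASIBILITY CONSTRAINTS

### A. Example: Adaptive Cruise Control

Let $-q$ be the distance to a vehicle moving at constant speed $v_p$, and let $v$ be the closing speed. If resistance is neglected, the ACC problem of [4] is (1) with $U=[-c_dg,c_ag]$ and the wall $b=-q-l_0$. Here $g$ is the gravity constant. The feasibility constraint found in [4] is
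$$v\le c_dg\,\frac{p_1+p_2}{p_1p_2}=\sigma c_dg.$$
This is the upper bound in $v\in-\sigma U$, the condition in (P2).

### B. A Speed Limit for Walls

For walls we can treat sampling exactly. Let $x^+$ be the state reached from $x$ by holding $u$ for a time $\Delta>0$, where
$$\theta:=\Delta(\sigma+\Delta/2)/\rho\le1.\tag{7}$$
In particular, $\Delta\le\rho/\sigma<\min\{\tau_1,\tau_2\}$.

**Lemma 2.** In an environment of walls, let $x\in C$, $u\in K(x)\cap U$ and $v\in-\sigma U$. Under (7), $x^+\in C$ and
$$u^+:=(1-\theta)u-\Delta v/\rho\in K(x^+)\cap U.$$

**Proof:** Substitution gives $q^++\sigma v^++\rho u^+=r$, so $u^+\in K(x^+)$ by (5). The vector $u^+$ combines $u\in U$ and $-v/\sigma\in U$ with nonnegative weights $1-\theta$ and $\Delta\sigma/\rho$. Their sum is at most one and $0\in U$, so $u^+\in U$.

By (2), $\rho\ddot b=\psi_2-\sigma\psi_1/\tau_1+\tau_2\psi_0/\tau_1$. Hence $\frac12\Delta^2\ddot b\ge-\Delta\psi_1/\tau_1$. Since $\ddot b$ is constant over the interval,
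$$\psi_0^+=\psi_0+\tfrac{\Delta}{\tau_1}(\psi_1-\psi_0)+\tfrac12\Delta^2\ddot b\ \ge\ (1-\Delta/\tau_1)\psi_0\ge0,$$
$$\psi_1^+=\psi_1+\tfrac{\Delta}{\tau_2}(\psi_2-\psi_1)+\tfrac12\Delta^2\ddot b\ \ge\ (1-\Delta\sigma/\rho)\psi_1\ge0.\qquad∎$$

Enforcing $v\in-\sigma U$ by linear CBFs with gain $k$ gives the constraint
$$Z_k=\{(v,u):\ u\in U,\ \ v\in-\sigma U,\ \ v+u/k\in-\sigma U\}.$$

**Theorem 3.** If $\min\{p_1,p_2\}\le k\le\max\{p_1,p_2\}$, then $Z_k$ is universal for walls. Moreover, if $x\in F$ and any $u\in G(x)$ is held for a time satisfying (7), the state stays in $F$ over the whole interval.

**Proof:** Let $\delta=1/k$, so that $\Delta\le\delta$. By Lem. 2, we only need to check the last two conditions in $Z_k$ for $(v^+,u^+)$. The velocity $v^+$ lies between $v$ and $v+\delta u$, hence in $-\sigma U$. For $\eta=-(v+\delta u)/\sigma\in U$, substitution gives
$$\eta^+=\Big(1-\frac{\delta\Delta}\rho\Big)\eta+\gamma u,\qquad \gamma=\frac{\Delta}{\rho\sigma}\Big[\frac{\delta\Delta}2-(\delta-\tau_1)(\delta-\tau_2)\Big].$$
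We have $\gamma\geq0$ because $\delta$ lies between $\tau_1$ and $\tau_2$. We have $\gamma\le\delta\Delta/\rho\le1$ because $\delta\Delta/2\le\delta^2+\rho$ and $\delta\le\sigma$. Thus $\eta^+\in U$ and $x^+\in F$. The same holds for every shorter interval, which also proves (3). ∎

### C. A Speed Limit for Spheres

For spheres, (P1) fails: braking reduces the term $\rho\kappa|v|^2$ in $\psi_2$. We compensate by pulling $u$ towards $u_0$ at a constant rate $\lambda\ge0$:
$$\dot q=v,\qquad\dot v=u,\qquad\dot u=-\frac{v+\sigma u}{\rho}+\lambda(u_0-u).\tag{8}$$
Since $u_0$ may lie outside $U$, a large rate can violate the control bound. The next lemma shows that a suitable rate exists, and that it is the same for all obstacles.

**Lemma 3.** Let $U=\{|u|\le a\}$. In an environment of walls and spheres, let $x\in C$ and $u\in K(x)\cap U$. At least one of the following holds.

(a) The frozen flow from $(x,u)$ has $x(t)\in C$ and $u(t)\in K(x(t))$ for small $t\ge0$.

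(b) $|v|\le\frac34\sigma a$, and for some $\lambda\geq0$ the flow (8) from $(x,u)$ has $x(t)\in C$ and $u(t)\in K(x(t))\cap U$ for small $t\ge0$.

**Proof:** Differentiating $\psi_2=b+\sigma\nabla b\cdot v+\rho(\nabla b\cdot u+\kappa|v|^2)$ gives
$$\dot\psi_2=\nabla b\cdot(v+\sigma u+\rho\dot u)+\kappa(\sigma|v|^2+3\rho\,u\cdot v).$$
By (4), $\rho\nabla b\cdot(u_0-u)=\psi_1+\rho\kappa|v|^2-\psi_2$. Therefore, along (8),
$$\dot\psi_2=\lambda(\psi_1-\psi_2)+\kappa D_\lambda,\qquad D_\lambda=(\sigma+\lambda\rho)|v|^2+3\rho\,u\cdot v.$$
Together with (2), this is a linear system for $(\psi_0,\psi_1,\psi_2)$ with nonnegative off-diagonal coefficients. So all three functions stay nonnegative, for every obstacle, while $D_\lambda\ge0$.

If $D_0>0$ initially, (a) follows. If $v=0$, then along (6) both $v(t)$ and $u(t)$ are nonnegative multiples of $u$ for small $t$. Then $D_0\ge0$, and (a) follows again.

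Otherwise $v\ne0$ and $\sigma|v|^2\le-3\rho\,u\cdot v$, so $|v|\le3\rho a/\sigma\le\frac34\sigma a$. If $|u|<a$, any $\lambda$ with $D_\lambda>0$ gives (b). Suppose $|u|=a$, and let $w=-u\cdot v/a\in(0,|v|]$. It suffices to find $\lambda$ with $D_\lambda>0$ and
$$u\cdot\dot u=\frac a\rho\big[w-\sigma a+\lambda\tau_2(w-\tau_1a)\big]<0.\tag{9}$$
If $w\le\tau_1a$, every large $\lambda$ works. If $w>\tau_1a$, then (9) holds for
$$0\le\lambda<\lambda^*=\frac{\sigma a-w}{\tau_2(w-\tau_1a)}.$$
Now $\sigma+\lambda^*\rho=\tau_2w/(w-\tau_1a)$ and $|v|^2\ge w^2\ge4\tau_1a(w-\tau_1a)$. Hence
$$D_{\lambda^*}\ge4\rho aw-3\rho aw>0,$$
and any $\lambda$ slightly below $\lambda^*$ works. ∎

**Theorem 4.** Let $U=\{|u|\le a\}$, and let $\alpha$ be any class $\mathcal K$ function on $[0,\infty)$. The constraint
$$|u|\le a,\qquad|v|\le\sigma a,\qquad2v\cdot u\le\alpha(\sigma^2a^2-|v|^2)\tag{10}$$
is compatible and universal for walls and spheres.

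**Proof:** Let $x\in C$, $|v|\le\sigma a$ and $u\in K(x)\cap U$. By (4), the segment $[u,u_0]$ lies in $K(x)$. Its point $u'$ of least norm satisfies $|u'|\le a$ and $u'\cdot u_0\ge|u'|^2$. Thus $v\cdot u'\le0$ and $u'\in G(x)$. This proves compatibility, and shows that
$$F=\{x\in C:\ |v|\le\sigma a,\ K(x)\cap U\ne\emptyset\}.$$

Let $x\in F$ and $u\in G(x)$. To prove (3), we show that the curve $x(t)$ from Lem. 3 stays in $F$ for small $t$. This is immediate in case (b).

In case (a), by (P2), it suffices to show that $|v(t)|\le\sigma a$ for small $t$. This is clear if $|v|<\sigma a$ or $v\cdot u<0$. By (10), the only other possibility is $|v|=\sigma a$ and $v\cdot u=0$. There, $\frac d{dt}(v\cdot u)=|u|^2-\sigma^2a^2/\rho<0$, so the speed decreases. ∎

Thus one added linear inequality in $u$ suffices, however many obstacles there are.

### D. The Highest Possible Speed

Along the frozen flow, $u(t)=A(t)u-B(t)v$, where
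$$B(t)=\frac{e^{-t/\tau_1}-e^{-t/\tau_2}}{\tau_1-\tau_2},\qquad A=\rho B'.$$
For $\tau_1=\tau_2=\tau$, formulas are read as limits, so $B(t)=te^{-t/\tau}/\tau^2$. We have $A(0)=1$, $B(0)=0$, $B\ge0$, and
$$A'=-\sigma A/\rho-B,\qquad A+\tau_1B=e^{-t/\tau_1}.\tag{11}$$
The function $A$ has a single zero, $t^*=\rho\ln(\tau_1/\tau_2)/(\tau_1-\tau_2)$, where $B$ is maximal. Define
$$\Lambda=\frac1{B(t^*)}=\Big(\frac{\tau_1^{\tau_1}}{\tau_2^{\tau_2}}\Big)^{1/(\tau_1-\tau_2)}.$$
For equal gains, $\Lambda=e\tau$. In general $\Lambda>\sigma$, because $(A+\sigma B)'=-B$ gives $\sigma B(t^*)<1$.

The maximal output admissible set [11] of the frozen flow is
$$Z^*=\{(v,u):\ A(t)u-B(t)v\in U\text{ for all }t\ge0\}.$$

**Theorem 5.**

(i) $V(Z^*)=-\Lambda U$, and $Z^*$ is universal for walls. If $U=\{|u|\le a\}$, it is universal for walls and spheres.

(ii) Every $Z$ that is universal for environments of a single wall has $V(Z)\subset-\Lambda U$.

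**Proof:** (i) The condition at $t=t^*$ reads $v\in-\Lambda U$. Conversely, $(v,0)\in Z^*$ for all such $v$, since $0\le B\le1/\Lambda$. The set $Z^*$ is closed, convex and invariant under (6). So (P1) gives (3) for walls, and the same argument covers case (a) of Lem. 3.

For case (b), it suffices to show that $Z^*$ contains every pair with $|u|\le a$ and $|v|\le\frac{\sqrt3}2\sigma a$, since $\frac34<\frac{\sqrt3}2$. For such a pair, $E=|v|^2+\rho|u|^2\le\sigma^2a^2$. Along (6), $\dot E=-2\sigma|u|^2\le0$. The speed therefore never exceeds $\sigma a$, and $u(t)\in U$ for all $t$ by (P2).

(ii) Fix a unit vector $n$, and write $w=-n\cdot v$ and $y=n\cdot u$. For a wall $b=n\cdot q+c$, the HOCBF constraint is $y\ge\mu(x):=(\sigma w-b)/\rho$. Along (1),
$$\dot w=-y,\qquad\rho\dot\mu=w-\sigma y.\tag{12}$$

Suppose $(v,u)\in Z$ and $w\ge\max\{0,\tau_1y\}$. Take $x=(0,v)$ and $c=\sigma w-\rho y$. Then
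$$\mu(x)=y,\qquad\psi_1=\tau_2(w-\tau_1y)\ge0,\qquad\psi_0=\psi_1+\tau_1w\ge0.$$
So $x\in F$ and $u\in G(x)$. We call this the *critical wall* of $(v,u)$.

We first show that $Z$ is compact. Let $\bar a=\max_U|u|$, and suppose $(v,u)\in Z$ has $w\ge\tau_1\bar a$. For its critical wall, Lem. 1 gives a solution in $F$. This solution has $\mu(0)\ge-\bar a$, $\mu(1)\le\bar a$, and $\rho\dot\mu\ge w(0)-(1+\sigma)\bar a$ on $[0,1]$. Thus $w(0)\le(1+\sigma+2\rho)\bar a$. Since $n$ is arbitrary, $Z$ is bounded.

Now define the continuous function
$$M(s)=\max_{(v,u)\in Z}\,[A(s)y+B(s)w],\qquad0\le s\le t^*.$$
Then $M(0)\le h(n)$. Suppose $M(s)>h(n)$ for some $s<t^*$, and let $(v,u)$ be any maximizer. By (11), $0<A(s)\le1$. If $w<0$, then $M(s)\le A(s)y\le h(n)$. If $w<\tau_1y$, then $M(s)\le e^{-s/\tau_1}y\le h(n)$. Both are impossible, so $(v,u)$ has a critical wall.

For that wall, every $x'\in F$ has a control $u'\in Z(v')$ with $n\cdot u'\ge\mu(x')$. Hence the affine function $A(s)\mu+B(s)w$ of the state is at most $M(s)$ on $F$, with equality at $x$. By (3), its derivative in the direction $(v,u)$ is nonpositive. Using (12) and (11),
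$$0\ge A(s)\frac{w-\sigma y}\rho-B(s)y=A'(s)y+B'(s)w.$$
By Danskin's theorem [16], the right derivative of $M$ at $s$ is the largest value of the last expression over all maximizers. It is therefore nonpositive wherever $M>h(n)$. It follows that $M\le h(n)$ on $[0,t^*]$.

At $s=t^*$, this says that $-n\cdot v\le\Lambda h(n)$ on $V(Z)$. Since $n$ is arbitrary, $V(Z)\subset-\Lambda U$. ∎

The pair $(v,0)$ is interior to $Z^*$ whenever $v$ is interior to $-\Lambda U$. In free space, all these velocities can therefore be reached from rest and then maintained.

**Remark 1.** For walls, finitely many conditions come arbitrarily close to $\Lambda$. Let $H$ be the Euler map of (6) on $(v,u)$, with step $\delta<\min\{\tau_1,\tau_2\}$. Require the $u$-component of $H^j(v,u)$ to lie in $U$ for all $j\geq0$. The conditions for $j=0,1$ bound $(v,u)$, and $H^j\to0$, so finitely many suffice, as in [11]. The resulting convex set is invariant under the flow $e^{-t/\delta}\sum_j(t/\delta)^jH^j/j!$, hence universal for walls. It contains $(v,0)$ when $-v\max_jB_j\in U$, where $B_j\ge0$ is $B$ with $e^{-t/\tau_i}$ replaced by $(1-\delta/\tau_i)^j$. Finally, $\max_jB_j\to1/\Lambda$ as $\delta\to0$.

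**Remark 2.** Some restriction on the barriers is necessary. If $Z$ is universal for all smooth convex $b$, then $V(Z)\subset-\tau_1U$, the range of the folklore argument.

Indeed, suppose $(v,u)\in Z$ and $w=-n\cdot v>\tau_1h(n)$. Take $q=0$ and $b=\beta(n\cdot q)$, where $\beta(0)=\tau_1w$, $\beta'(0)=1$, $0\le\beta''\le\beta''(0)$, and $\beta''=0$ outside $(-\varepsilon,\varepsilon)$. A large value of $\beta''(0)$, independent of $\varepsilon$, gives $x\in F$. Every trajectory reaches $n\cdot q=-\varepsilon$ in time $O(\varepsilon)$. There $\psi_2\le-\tau_2w+\rho h(n)+O(\varepsilon)<0$ on $U$, which contradicts Lem. 1.

### E. Compatible Constraints

The environment can force a particular control, and a compatible constraint has to accept it.

**Lemma 4.** Let $Z$ be compatible and universal for walls, and let $V=V(Z)$. Suppose $v\in V$, $n$ is a normal at $u\in\partial U$, and $w=-n\cdot v>\tau_1h(n)$. Then $u\in T_V(v)$ and $w\le\sigma h(n)$.

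**Proof:** Let $q=0$ and $r=\sigma v+\rho u$. Then
$$n\cdot(q-r)>n\cdot(q+\tau_1v-r)=\tau_2(w-\tau_1h(n))>0.$$
So for large $N$, the polyhedral cone $P=r+\{z:\|z\|_\infty\le N\,n\cdot z\}$ contains $q$ and $q+\tau_1v$. Take the walls of $P$ as the environment. By (5), $x\in C$ and $K(x)=u+(P-r)$. Every point $u'\ne u$ of $K(x)$ has $n\cdot u'>h(n)$, so $K(x)\cap U=\{u\}$.

Compatibility gives $u\in G(x)$, and then $(v,u)\in T_F(x)$. Since $F\subset\mathbb R^d\times V$, we get $u\in T_V(v)$. Also, every $x'\in F$ satisfies $n\cdot(q'+\sigma v')+\rho h(n)\ge n\cdot r$, with equality at $x$. Differentiating in the direction $(v,u)$ gives $-w+\sigma h(n)\ge0$. ∎

**Theorem 6.** Every compatible universal constraint for walls has $V(Z)\subset-\sigma U$. If $U=-U$ and $d\ge3$, then equality is attainable for every pair of gains if and only if $U$ is an ellipsoid.

**Proof:** By Lem. 4, $-n\cdot v\le\sigma h(n)$ for all $v\in V(Z)$ and all unit vectors $n$. This is the inclusion. If $U$ is an ellipsoid, a linear change of coordinates makes it a ball and maps walls to walls, so Thm. 4 gives equality.

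Conversely, assume that equality is attainable for all gains. Let $n,\bar n$ be normals at $u,\bar u\in\partial U$, with $n\cdot\bar u>0$. Choose gains with $\sigma\,n\cdot\bar u>\tau_1h(n)$, and apply Lem. 4 at $v=-\sigma\bar u$. This point minimizes $\bar n\cdot v$ on $-\sigma U$, so $\bar n\cdot u\ge0$. Applying the same argument to $(-u,-n)$, we obtain
$$(n\cdot\bar u)(\bar n\cdot u)\ge0\tag{13}$$
for all boundary points and all their normals.

Suppose $u\perp\bar u$, and let $n$ be a normal at $u$ with $n\cdot\bar u=0$. Let $\bar n_\varepsilon$ be a normal at the boundary point on the ray through $\bar u+\varepsilon u$. By (13), $\varepsilon\,\bar n_\varepsilon\cdot u\ge0$. Subsequential limits as $\varepsilon\to0^\pm$ give normals $\bar n_\pm$ at $\bar u$ with $\bar n_+\cdot u\ge0\ge\bar n_-\cdot u$. A normalized convex combination of them is a normal at $\bar u$ that annihilates $u$. Thus $\bar u\perp u$, and Thm. 2 applies. ∎

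The control set in [4] is a box. For symmetric boxes, which a rescaling of coordinates turns into cubes, we can find the answer up to its boundary. Define
$$V_\ell=\{v:\ |v_i|\le\sigma a,\ \ |v_i|+|v_j|\le\ell a\ \text{ for all }i\ne j\},\qquad L=\begin{cases}\sigma+\tau_1,&d=2,\\2\tau_1,&d\ge3.\end{cases}$$

**Theorem 7.** Let $U=[-a,a]^d$ with $d\ge2$. Every compatible universal constraint for walls has $V(Z)\subset V_L$. For each $0<\ell<L$, there is one with $V(Z)=V_\ell$.

**Proof:** Let $v\in V=V(Z)$ have $|v_i|>\tau_1a$, and let $u\in U$ have $u_i=-a\operatorname{sgn}v_i$. By Lem. 4 and Thm. 1, applied to the constant field $u$, the point $v+tu$ stays in $V$ until its $i$-th component reaches magnitude $\tau_1a$.

Suppose $v\in V\setminus V_L$. By Thm. 6, after permuting and reflecting coordinates, $v_1\ge v_2\ge0$ and $v_1+v_2>La$.

If $d=2$, move along $(-a,a)$ until $v_1=\tau_1a$. Then $v_2>\sigma a$, which contradicts Thm. 6.

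If $d\ge3$, move along $(-a,a,0,\dots,0)$ until $v_1=v_2>\tau_1a$. Then alternate between $(-a,a,a,0,\dots,0)$ and $(a,-a,a,0,\dots,0)$, each for the same short fixed time. Every cycle restores $v_1,v_2$ and increases $v_3$ by the same amount. So $V$ is unbounded, again a contradiction.

For the converse, let $\delta=\min\{\tau_1,(L-\ell)/2\}$ and
$$Z=\{(v,u):\ u\in U,\ v\in V_\ell,\ v+\delta u\in V_\ell\}.$$
Then $V(Z)=V_\ell$. Let $x\in C$, $v\in V_\ell$ and $u\in K(x)\cap U$. Let $u'\in K(x)$ be the last point of the segment $[u,u_0]$ that lies in $U$. We show that $v'=v+\delta u'\in V_\ell$.

If $u'=u_0$, then $v'=(1-\delta/\tau_1)v\in V_\ell$. Otherwise, $|v_i|>\tau_1a$ and $u_i'=-a\operatorname{sgn}v_i$ for some $i$. Then
$$|v_i'|=|v_i|-\delta a,\qquad|v_j'|\le|v_j|+\delta a\le(\ell-\tau_1+\delta)a\quad(j\ne i).$$
The inequalities of $V_\ell$ that involve $i$ are preserved. The others hold because $\ell-\tau_1+\delta\le\sigma$ and, when $d\ge3$, $2(\ell-\tau_1+\delta)\le\ell$.

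So $Z$ is compatible, and $F=\{x\in C:v\in V_\ell,\ K(x)\cap U\ne\emptyset\}$. By Lem. 2, holding any $u\in G(x)$ for a time $\Delta\le\delta$ that satisfies (7) leads to $x^+\in F$. This proves (3). ∎

The set $V_L$ is an octagon for $d=2$, and a rhombic dodecahedron for $d=3$ with $\tau_2\ge\tau_1$. For $d\ge3$, a compatible constraint gains nothing over the folklore limit along a main diagonal. Thm. 3 gives up compatibility and allows all of $-\sigma U$.

### F. High-Relative-Degree Safety Constraints

Consider $q^{(m)}=u\in U$, $m\ge2$, with $\psi_i=\psi_{i-1}+\tau_i\dot\psi_{i-1}$ for $i\le m$. The set $C$ now requires $\psi_0,\dots,\psi_{m-1}\ge0$, and $K(x)$ requires $\psi_m\ge0$. The set $Z$ constrains $(\xi,u)$, where $\xi=(\dot q,\dots,q^{(m-1)})$, and (3) reads $\dot x\in T_F(x)$.

**Theorem 8.** There are linear combinations $\varphi_1,\dots,\varphi_{m-1}$ of $\dot q,\dots,q^{(m-1)}$, with scalar coefficients depending only on the gains, such that the following constraint is universal for walls:
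$$u\in U,\qquad\varphi_j\in U,\qquad\varphi_j+\tau_j\dot\varphi_j\in U\qquad(j=1,\dots,m-1).$$

**Proof:** The frozen flow is now $\prod_{i=1}^m(1+\tau_i\frac d{dt})\dot q=0$. It keeps $\psi_m$ constant, so (P1) holds. Taking derivatives along this flow, define
$$\chi_0=u,\qquad\varphi_j=\chi_{j-1}+\theta_j\dot\chi_{j-1},\qquad\chi_j=\varphi_j+\tau_j\dot\varphi_j.$$
We show below that some $\theta_j>0$ makes $\varphi_j$ independent of $u$. Then $\dot\varphi_j$ is also the derivative along the control system. Moreover, $\chi_{m-1}+\tau_m\dot\chi_{m-1}=0$. Each term of the list $\chi_0,\varphi_1,\chi_1,\dots,\chi_{m-1}$ thus relaxes towards the next one, and the last towards $0\in U$. All terms therefore stay in $U$, which gives (3).

To find $\theta_j$, let $f_j(t)$ be the value of $\chi_j$ on the scalar frozen solution with $\xi(0)=0$ and $u(0)=1$. Independence of $u$ means $f_{j-1}(0)+\theta_jf_{j-1}'(0)=0$. We prove by induction that $f_j\not\equiv0$ and that it has at least $m-j-1$ distinct positive zeros. For $j=0$ this follows from Rolle's theorem, since $\dot q,\dots,q^{(m-1)}$ vanish at $0$ and at infinity.

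Let $1\le j\le m-1$, and let $t_1$ be the first positive zero of $f=f_{j-1}$. Both $f$ and $f'$ are nonzero solutions of $\prod_{i\ge j}(1+\tau_i\frac d{dt})f=0$. The characteristic roots are real, so each has at most $m-j$ zeros. Since $f(\infty)=0$, Rolle's theorem places $m-j$ zeros of $f'$ beyond $t_1$. Hence $f'\neq0$ on $[0,t_1]$, and $\theta_j=-f(0)/f'(0)>0$.

The function $\phi=f+\theta_jf'$ vanishes at $0$ but not at $t_1$. By Rolle's theorem for $e^{t/\theta_j}f$, it has $m-j-1$ further positive zeros. By Rolle's theorem for $e^{t/\tau_j}\phi$, the function $f_j=\phi+\tau_j\phi'$ has $m-j-1$ positive zeros. It is nonzero because $\phi(0)=0$ and $\phi\not\equiv0$. ∎

**Example revisited.** For $m=2$ we get $\theta_1=\rho/\sigma$ and $\varphi_1=-v/\sigma$, which is the ACC limit. For jerk control with unit gains we get $\varphi_1=-\frac13\dot q-\ddot q$ and $\varphi_2=\frac4{15}(\dot q+\ddot q)$. We make no optimality claim for $m\ge3$.

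## V. CASE STUDIES

The values below follow from the formulas above, with resistance neglected.

**ACC.** Take the data of [4]: $v_p=13.89$ m/s, $c_dg=3.924$ m/s², and a desired speed of $24$ m/s. The limits on the ego speed, in m/s, are:

| $(p_1,p_2)$ | Folklore | Constraint of [4] | Best possible (Thm. 5) |
|---|---|---|---|
| $(1,2)$ | 17.81 | 19.78 | 21.74 |
| $(1,1)$ | 17.81 | 21.74 | 24.56 |

With gains $(1,1)$, the constraint $Z^*$ allows the desired speed and the constraint of [4] does not. With gains $(1,2)$, no universal constraint allows it. The extra speed has a price: by (6), $Z^*$ excludes full braking while $v>\sigma c_dg$.

**Platoon.** Let one QP control $d$ vehicles behind a leader at constant speed, each with its own bounds $[-c_{d,i}g,c_{a,i}g]$. The spacing constraints are walls. By Thm. 3, it suffices to keep each speed in $[v_p-\sigma c_{a,i}g,\ v_p+\sigma c_{d,i}g]$, using a CBF gain between $p_1$ and $p_2$. These limits do not depend on the length of the platoon or on the brakes of the other vehicles. For gains $(1,2)$, condition (7) holds for $\Delta\le0.3$ s. From any initial state in $F$, every sampled QP is then feasible, and the spacing is also respected between samples.

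## VI. CONCLUSION & FUTURE WORK

For a double integrator with common linear HOCBF gains, the ACC speed limit extends to any number of walls and, under a Euclidean control bound, to any number of spheres. In both settings, the largest obstacle-independent velocity set is $-\Lambda U$. Compatibility lowers the bound to $-\sigma U$, and lowers it further for symmetric boxes in dimension at least two. The sharp limit remains open for spheres under box bounds or sampling, for moving obstacles, and for relative degree three or more.
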